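\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbf{P}}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{The Shape of the Identified Set in Quantile Regression with Interval Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the set of best linear quantile predictors compatible with an interval-valued outcome, for integrable data without collinearity.
We show that the set is homeomorphic to a closed ball in two cases.
The first is finitely supported data, such as a sample, whose intervals have positive length.
The second is a population with arbitrary covariates, under conditions of overlap, no ties and unique minimizers.
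There, each point of the set is generated by exactly one rule in the closure of the logit selection rules.
The ball can be far from convex: every smooth origin-symmetric star body occurs.
For slope coefficients we obtain an exact characterization.
A set is the identified set of the slopes in some regression with an intercept and unique minimizers if and only if it is nonempty, compact, connected and locally connected.
\bigskip

\noindent\textbf{Keywords}: Partial Identification, Interval Data, Best Linear Prediction, Quantile Regression.

\noindent\textbf{JEL Code}: C21.
\end{abstract}

\section{Introduction}

Incomes, house values and willingness to pay are often recorded in brackets.
Each way of placing the outcomes inside their brackets gives a regression coefficient, and the data identify only the set of these coefficients.
For least squares this set is convex and has an explicit support function.
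Its computation and estimation both rest on that fact.

Beresteanu and Sasaki (2021) introduce the corresponding set for quantile regression, which we denote by $\Theta^*$.
It contains the identified set of the correctly specified linear model, and it stays nonempty under misspecification.
They prove that the part of it generated by smooth selections is connected, under conditions that include countably supported covariates and non-overlapping brackets.
Their result leaves open whether the set can have holes or pinch points, how far from convex it can be, and what can be said about several coefficients jointly.
This paper answers these questions.

Section~\ref{sec:clipping} shows that one family of ordinary quantile regressions, indexed by a trial coefficient, generates all of $\Theta^*$.
Connectedness follows from integrability and a rank condition alone.
When these regressions have unique solutions, the plug-in estimator of the set is consistent without a tuning parameter.

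Section~\ref{sec:ball} contains our main results, which state that $\Theta^*$ is a closed ball.
Theorem~\ref{thm:pop} proves this for any distribution of the covariates, assuming overlap, no ties and unique minimizers.
It also gives coordinates: each interior point comes from exactly one logit rule for choosing between the two endpoints.
Theorem~\ref{thm:finite} proves the ball property for finitely supported data with intervals of positive length.
It allows ties and multiple minimizers, so it applies to any full-rank sample of bounded brackets.

Section~\ref{sec:shapes} shows that these conclusions cannot be strengthened to convexity, or even to star-shapedness.
Every smooth origin-symmetric star body equals $\Theta^*$ for some distribution.
In regressions with an intercept and unique minimizers, the identified sets of the slopes are exactly the nonempty, compact, connected and locally connected sets (Theorem~\ref{thm:slopes}).
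Thus two slopes can be identified up to a circle or a Sierpi\'nski carpet, even when the linear model is correctly specified for some selection.
With one more regressor, any compact connected set can be approximated using outcomes that are merely rounded.

\textbf{Literature:}
Our work connects two lines of research.
The first concerns best linear prediction with interval outcomes.
The least squares set is studied by Stoye (2007), Beresteanu and Molinari (2008) and Schollmeyer and Augustin (2013).
Kline and Santos (2013) retain convexity for quantiles by projecting the conditional quantile function with squared loss.
We instead keep the loss of Koenker and Bassett (1978).
Beresteanu, Molchanov and Molinari (2011) test one parameter value at a time through an Aumann expectation, and our condition (\ref{eq:member}) is of this type.
Fankhauser and Peled (2026) extend that approach to conditional moments with interval covariates.
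Such pointwise tests do not describe the global shape of the set.
Schennach (2014) reduces each such test to an exponential tilting of the latent distribution, with a tilt that depends on the parameter value.
Our logit rules use the same idea, but one family serves all parameter values and is in bijection with the set.

The second line concerns solution sets of parametric optimization problems.
Peleg (1972) proves that efficient point sets of convex sets are contractible, and Theorem~\ref{thm:clip}(iii) is an analogue of his result.
Garajov\'a and Hlad\'{\i}k (2019) study connectedness and convexity of optimal sets in interval linear programming.
We know of no ball theorem for $\Theta^*$ in either literature.
Two classical tools enter our proofs.
Lemma~\ref{lem:mean} is a version of the mean-value parametrization of a closed exponential family (Barndorff-Nielsen, 1978; Csisz\'ar and Mat\'u\v{s}, 2005).
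The ordering in the proof of Theorem~\ref{thm:finite} adapts the shellings of Bruggesser and Mani (1971).

\textbf{Notations and definitions:}
Fix $\tau\in(0,1)$.
Let $\rho_\tau(u)=u(\tau-1[u<0])$ and $\underline\tau=\min\{\tau,1-\tau\}$.
We write $u^+=\max\{u,0\}$, $\med$ for the median of three numbers, $e_j$ for the $j$-th unit vector, and $\Lambda(u)=1/(1+e^{-u})$.
For a random interval $Y$, $Sel(Y)$ consists of the random variables that lie in $Y$ almost surely.
A \emph{$p$-ball} is a set homeomorphic to the closed unit ball of $\R^p$.
A \emph{PL $p$-ball} is a finite union of polytopes that is piecewise linearly homeomorphic to a $p$-simplex.

\section{Best Linear Quantile Predictors}\label{sec:clipping}

We observe covariates $x\in\R^p$ and an interval $Y$ that contains the outcome.

\begin{assumption}[Data]\label{a:data}
$Y=[y^l,y^u]$ with $y^l\le y^u$, $E[\|x\|+|y^l|+|y^u|]<\infty$, and $\Prob(x'd=0)<1$ for every $d\neq0$.
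\end{assumption}

Define
\[
R(\theta;y)=E[\rho_\tau(y-x'\theta)]
\qquad\text{and}\qquad
\Theta^*=\bigcup_{y\in Sel(Y)}\ \arg\min_{\theta\in\R^p}R(\theta;y).
\]
Let $\bar y=\max\{|y^l|,|y^u|\}$ and $\kappa=\min_{\|d\|=1}E|x'd|>0$.
Every selection satisfies $R(\theta;y)\ge\underline\tau\kappa\|\theta\|-E\bar y$ and $R(0;y)\le E\bar y$.
Hence minimizers exist, and all of them satisfy
\begin{equation}\label{eq:bound}
\|\theta\|\le 2E\bar y/(\underline\tau\kappa).
\end{equation}
We use the standard first-order condition, which follows by interchanging subdifferential and expectation (Rockafellar and Wets, 1982).
A vector $\theta$ minimizes $R(\cdot\,;y)$ if and only if some random variable $s$ satisfies
\begin{equation}\label{eq:foc}
1[y<x'\theta]\le s\le 1[y\le x'\theta]\qquad\text{and}\qquad E[x(s-\tau)]=0 .
\end{equation}

Given a trial coefficient $z\in\R^p$, clip its fitted value to the observed interval and run a quantile regression:
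\[
y_z=\med\{y^l,x'z,y^u\},\qquad \Pi(z)=\arg\min_{\theta\in\R^p}R(\theta;y_z).
\]

\begin{theorem}[Clipping]\label{thm:clip}
Let Assumption~\ref{a:data} hold.
\begin{enumerate}
\item[(i)] $\Theta^*=\{\theta:\theta\in\Pi(\theta)\}=\bigcup_z\Pi(z)$. Moreover, $\theta\in\Theta^*$ if and only if some random variable $s$ satisfies
\begin{equation}\label{eq:member}
1[y^u<x'\theta]\le s\le 1[y^l\le x'\theta]\qquad\text{and}\qquad E[x(s-\tau)]=0 .
\end{equation}
\item[(ii)] $\Theta^*$ is nonempty, compact and connected.
\item[(iii)] If $\Pi$ is single-valued, it is a continuous retraction of $\R^p$ onto $\Theta^*$. Then $\Theta^*$ is contractible and locally connected, and its complement is a disjoint union of open half-lines.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Condition (\ref{eq:foc}) for any selection implies (\ref{eq:member}).
We have $y_\theta<x'\theta$ exactly when $y^u<x'\theta$, and $y_\theta\le x'\theta$ exactly when $y^l\le x'\theta$.
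So (\ref{eq:member}) is condition (\ref{eq:foc}) for $y_\theta$, and is equivalent to $\theta\in\Pi(\theta)$.
Finally, $\Pi(z)\subset\Theta^*$ because $y_z$ is a selection.

(ii) Let $B$ be the set defined by (\ref{eq:bound}).
The function $R(\theta;y_z)$ is Lipschitz in $(\theta,z)$ and convex in $\theta$.
Therefore $\Pi$ is upper hemicontinuous, with nonempty compact convex values in $B$.
Such a correspondence maps compact connected sets to compact connected sets, and $\Theta^*=\Pi(B)$ by (i).

(iii) A single-valued $\Pi$ is continuous, and it fixes $\Theta^*$ by (i).
Every retract of $\R^p$ is contractible and locally connected.
Let $z\notin\Theta^*$, $\theta=\Pi(z)$ and $d=z-\theta$.
The sign of
\[
y_{\theta+cd}-x'\theta=\med\{y^l-x'\theta,\ c\,x'd,\ y^u-x'\theta\}
\]
does not depend on $c>0$.
By (\ref{eq:foc}), $\Pi$ equals $\theta$ on the half-line $\{\theta+cd:c>0\}$, which therefore misses $\Theta^*$.
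Two such half-lines with a common point have the same origin, so they coincide.
\end{proof}

The map $\Pi$ is single-valued if, for example, the conditional distribution functions of $y^l$ and $y^u$ given $x$ are strictly increasing on $\R$.
The same is then true of $y_z$, so its risk is strictly convex.
Part (i) shows that $\Theta^*$ depends only on the law $\mu$ of $(x,y^l,y^u)$.
We may therefore write $\Theta^*(\mu)$, and we may use randomized selections freely.

\begin{theorem}[Stability]\label{thm:stable}
Let $\mu$ satisfy Assumption~\ref{a:data} with $\Pi$ single-valued.
If $\mu_N\to\mu$ in the Wasserstein distance of order one, then $\Theta^*(\mu_N)\to\Theta^*(\mu)$ in the Hausdorff distance.
\end{theorem}

\begin{proof}
The constants $\kappa$ and $E\bar y$ converge.
So for large $N$, Assumption~\ref{a:data} holds under $\mu_N$ and all minimizers lie in one compact set $B$.
The loss $\rho_\tau(y_z-x'\theta)$ is Lipschitz in $(x,y^l,y^u)$, uniformly over $(\theta,z)\in B^2$.
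Hence the risks converge uniformly on $B^2$.
If $z_N\to z$ and $\theta_N\in\Pi_N(z_N)$ converges along a subsequence, its limit therefore minimizes $R(\cdot\,;y_z)$ and equals $\Pi(z)$.
By compactness and the continuity of $\Pi$,
\[
\sup_{z\in B}\ \sup_{\theta\in\Pi_N(z)}\|\theta-\Pi(z)\|\to0 .
\]
This quantity bounds the Hausdorff distance between $\Pi_N(B)=\Theta^*(\mu_N)$ and $\Pi(B)=\Theta^*(\mu)$.
\end{proof}

Empirical distributions of i.i.d.\ integrable data converge in this Wasserstein distance almost surely.
Under the conditions of the theorem, the plug-in set is thus strongly consistent.

\section{The Ball Property}\label{sec:ball}

A contractible set may still have pinch points or lower-dimensional parts.
We now exclude them in two settings, by different arguments.

\subsection{Logit Selection Rules}

A \emph{rule} is a Borel function $\lambda:\R^p\to[0,1]$.
We identify rules that agree almost surely at $x$.
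The selection $y_{[\lambda]}$ uses an independent coin to choose $y^u$ with probability $\lambda(x)$, and $y^l$ otherwise.
The \emph{logit rules} are $\Lambda(x'v)$ for $v\in\R^p$.
Let $\mathcal L$ be their closure in $L^1$.
It depends only on the distribution of $x$.

\begin{assumption}[Regularity]\label{a:reg}
\ \\
(a) No ties: $\Prob(y^l=x'\theta)=\Prob(y^u=x'\theta)=0$ for each $\theta\in\Theta^*$.\\
(b) Overlap: $w_\theta(x):=\Prob(y^l<x'\theta<y^u\mid x)>0$ a.s.\ for each $\theta\in\Theta^*$.\\
(c) Uniqueness: $R(\cdot\,;y_{[\lambda]})$ has a single minimizer $\theta(\lambda)$ for each $\lambda\in\mathcal L$.
\end{assumption}

To check (c), note that the risk is constant between two minimizers $\theta\neq\tilde\theta$.
The selection then has probability zero of falling strictly between $x'\theta$ and $x'\tilde\theta$.
So Assumption~\ref{a:reg} holds, for any covariates, if the conditional distribution functions of $y^l$ and $y^u$ are continuous, strictly increasing on $\R$ and nowhere equal.

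It also covers a fixed grid of brackets, each with positive conditional probability.
Suppose that $x=(1,\tilde x')'$, where $\tilde x$ has a density that is positive on an open set $U$.
Suppose also that $x'\theta$ attains at least two cut points on $U$ for each $\theta\in\Theta^*$.
Parts (a) and (b) are immediate.
For (c), distinct affine functions cannot agree on open pieces of two parallel hyperplanes.
Hence, with positive probability, a cut point lies strictly between $x'\theta$ and $x'\tilde\theta$, and $y_{[\lambda]}$ has a conditional atom there.

We begin with a lemma about $\mathcal L$.
Its point is that the same family works for every positive weight.

\begin{lemma}\label{lem:mean}
Let Assumption~\ref{a:data} hold.
Let $w(x)>0$ a.s.\ with $E[w(x)(1+\|x\|)]<\infty$.
Define $g_w(\lambda)=E[x\,w(x)\lambda(x)]$, and let $Z_w$ be the image under $g_w$ of all rules.
Then $\mathcal L$ is compact, and $Z_w$ is compact and convex with nonempty interior.
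The map $g_w$ is a homeomorphism from $\mathcal L$ onto $Z_w$, and it carries the logit rules onto the interior.
\end{lemma}

\begin{proof}
First, we show that $\mathcal L$ is compact.
We claim that every sequence $v_n$ has a subsequence along which $\xi'v_n$ converges in $[-\infty,\infty]$ for every $\xi\in\R^p$.
This is clear if some subsequence is bounded.
Otherwise, pass to a subsequence with $\|v_n\|\to\infty$ and $v_n/\|v_n\|\to d$.
This settles every $\xi$ with $\xi'd\ne0$.
For $\xi\in d^\perp$, replace $v_n$ by its projection on $d^\perp$ and use induction on the dimension.
By the claim and dominated convergence, the logit rules are relatively compact in $L^1$.
So $\mathcal L$ is compact, and each of its elements has a version that is a pointwise limit of logit rules.

Second, we show that $g_w$ is injective on $\mathcal L$.
Let $\lambda=\lim\Lambda(x'v_n)$ and $\tilde\lambda=\lim\Lambda(x'\tilde v_n)$ pointwise, with $g_w(\lambda)=g_w(\tilde\lambda)$.
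Let $V$ be a linear subspace of least dimension such that $\lambda=\tilde\lambda$ a.s.\ on $\{x\notin V\}$.
Let $d_n$ be the projection of $v_n-\tilde v_n$ on $V$.
If $d_n=0$ infinitely often, the two rules also agree on $V$, as desired.
Otherwise $d_n/\|d_n\|\to d\in V$ along a subsequence.
Since $\Lambda$ is increasing,
\[
\bigl(\Lambda(\xi'v_n)-\Lambda(\xi'\tilde v_n)\bigr)\,\xi'd_n\ge0\qquad\text{for }\xi\in V .
\]
In the limit, $(\lambda-\tilde\lambda)(\xi)\,\xi'd\ge0$ on $V$.
But
\[
0=d'\bigl(g_w(\lambda)-g_w(\tilde\lambda)\bigr)=E\bigl[w(x)\,(\lambda-\tilde\lambda)(x)\,x'd\;1[x\in V]\bigr].
\]
Hence $\lambda=\tilde\lambda$ a.s.\ outside $V\cap d^\perp$, which contradicts the choice of $V$.

Third, we find the image.
The set $Z_w$ is convex, with support function $h(d)=E[w(x)(x'd)^+]$.
Since $h(d)+h(-d)>0$ for $d\ne0$, it has nonempty interior.
If $m$ is an interior point, then for some $\epsilon>0$ and all $v$,
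\[
E\bigl[w(x)\log(1+e^{x'v})\bigr]-v'm\ \ge\ h(v)-v'm\ \ge\ \epsilon\|v\| .
\]
The left side thus has a minimizer $v$, and its first-order condition is $g_w(\Lambda(x'v))=m$.
Conversely, a logit rule satisfies $d'g_w(\lambda)<h(d)$ for all $d\neq0$, so its image is interior.
By dominated convergence $g_w$ is continuous.
So $g_w(\mathcal L)$ is a compact subset of $Z_w$ that contains the interior, and it equals $Z_w$.
A continuous bijection between compact metric spaces is a homeomorphism.
\end{proof}

\begin{theorem}[Ball Property in Populations]\label{thm:pop}
Under Assumptions~\ref{a:data} and~\ref{a:reg}, the map $\lambda\mapsto\theta(\lambda)$ is a homeomorphism from $\mathcal L$ onto $\Theta^*$, and $\Theta^*$ is a $p$-ball.
The map $v\mapsto\theta(\Lambda(x'v))$ is a homeomorphism from $\R^p$ onto the interior of $\Theta^*$.
\end{theorem}

\begin{proof}
The risk
\[
R(\theta;y_{[\lambda]})=E\bigl[\lambda(x)\rho_\tau(y^u-x'\theta)+(1-\lambda(x))\rho_\tau(y^l-x'\theta)\bigr]
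\]
is jointly continuous in $(\theta,\lambda)$.
By (\ref{eq:bound}) and uniqueness, $\theta(\lambda)$ is continuous on $\mathcal L$.

Fix $\theta\in\Theta^*$ and let $m_\theta=E[x(1[y^l<x'\theta]-\tau)]$.
Since there are no ties, condition (\ref{eq:foc}) for $y_{[\lambda]}$ at $\theta$ reads
\begin{equation}\label{eq:match}
g_{w_\theta}(\lambda)=m_\theta .
\end{equation}
Take $s$ from (\ref{eq:member}) and put $\eta=1[y^l<x'\theta]-s$.
Then $0\le\eta\le1[y^l<x'\theta<y^u]$ a.s.\ and $E[x\eta]=m_\theta$.
So $E[\eta\mid x]/w_\theta(x)$ is a rule that solves (\ref{eq:match}), and $m_\theta\in Z_{w_\theta}$.
By Lemma~\ref{lem:mean}, exactly one $\lambda\in\mathcal L$ solves (\ref{eq:match}).

Thus $\lambda\mapsto\theta(\lambda)$ is a continuous bijection from the compact set $\mathcal L$ onto $\Theta^*$, hence a homeomorphism.
Lemma~\ref{lem:mean} with $w=1$ identifies $\mathcal L$ with the convex body $Z_1$, which is a $p$-ball.
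By invariance of domain, the resulting homeomorphism $Z_1\to\Theta^*$ maps interior onto interior.
Distinct vectors $v$ give distinct logit rules by Assumption~\ref{a:data}.
So $v\mapsto\theta(\Lambda(x'v))$ is a continuous bijection onto the interior, and it is open by invariance of domain.
\end{proof}

A researcher who varies the $p$ coefficients of a logit rule therefore reaches each interior point exactly once.
The family does not depend on $\tau$.
Appendix~\ref{sec:losses} shows that it also parametrizes the identified sets of other losses.

\subsection{Finitely Supported Data}

Assumption~\ref{a:reg} fails in a sample, because fitted values pass through endpoints.
The ball property nevertheless survives.
We use the following fact (Rourke and Sanderson, 1972, Chapter 3).
If two PL $p$-balls intersect in a PL $(p-1)$-ball that lies in the boundary of each, then their union is a PL $p$-ball.

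\begin{theorem}[Ball Property in Samples]\label{thm:finite}
Let Assumption~\ref{a:data} hold.
If $(x,y^l,y^u)$ has finite support and $y^l<y^u$ a.s., then $\Theta^*$ is a PL $p$-ball.
\end{theorem}

\begin{proof}
Multiply each support point by its probability, and call the results $(x_i,y_i^l,y_i^u)$, $i=1,\dots,n$.
Let $c=\tau\sum_ix_i$.
Say that $s\in[0,1]^n$ is \emph{compatible} with $\theta$ if
\begin{equation}\label{eq:compat}
x_i'\theta\ge y_i^l\ \text{ whenever } s_i>0,\qquad x_i'\theta\le y_i^u\ \text{ whenever } s_i<1 .
\end{equation}
By (\ref{eq:member}), $\theta\in\Theta^*$ if and only if $c$ belongs to $Z(\theta)=\{\sum_is_ix_i: s\text{ is compatible with }\theta\}$.

\emph{Step 1: removing degeneracy.}
The map $Z$ takes finitely many values, each of them compact.
Choose $\delta>0$ below the distance from $c$ to every value that does not contain $c$.
Let $0<\epsilon<\delta/(1+\sqrt p)$.
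Append $2p$ artificial observations with $x_i=\pm\epsilon e_j$, $y_i^l=-\infty$ and $y_i^u=\infty$, and increase $n$ accordingly.
This adds the cube $[-\epsilon,\epsilon]^p$ to every $Z(\theta)$.
The set $\{\theta:c\in Z(\theta)\}$ is still $\Theta^*$, and it remains so if $c$ is moved by less than $\epsilon$.

Move $c$ off the finitely many proper affine subspaces of the form $\sum_{i\in S}x_i+\mathrm{span}\{x_i:i\in S'\}$.
Define the polytope
\[
D=\Bigl\{s\in[0,1]^n:\ \sum_is_ix_i=c\Bigr\}.
\]
For $s\in D$, the vectors $x_i$ with $0<s_i<1$ now span $\R^p$.
At a vertex of $D$ they are also linearly independent, so they form a basis.

\emph{Step 2: ordering the pieces.}
The points of $D$ compatible with $\theta$ form a face $D(\theta)$, which is nonempty exactly when $\theta\in\Theta^*$.
Let $P(s)$ be the set of $\theta$ satisfying (\ref{eq:compat}).
Then $\Theta^*$ is the union of the sets $P(s)$ over the vertices $s$ of $D$.

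Pick numbers $y_i\in(y_i^l,y_i^u)$.
For a vertex $s$, let $H=\{i:0<s_i<1\}$.
Let $o\in\R^p$ solve $x_i'o=y_i$ for $i\in H$, and put $r_i=y_i-x_i'o$.
For every $\tilde s\in D$,
\begin{equation}\label{eq:reduced}
(\tilde s-s)'y=\sum_{i\notin H}(\tilde s_i-s_i)\,r_i .
\end{equation}
By avoiding finitely many hyperplanes, we can choose $y$ with two properties.
At every vertex, $r_i\neq0$ for all $i\notin H$.
Also, $s'y$ takes different values at different vertices.
List the vertices as $s^1,s^2,\dots$ in increasing order of $s'y$.
Let $K_0=\emptyset$ and $K_k=P(s^1)\cup\dots\cup P(s^k)$.

\emph{Step 3: the new part of a piece.}
Fix $s=s^k$, and let
\[
I=\{i: s_i=1,\ r_i>0\}\cup\{i: s_i=0,\ r_i<0\}.
\]
For $i\in I$, define $\ell_i(\theta)=x_i'\theta-y_i^u$ if $s_i=1$, and $\ell_i(\theta)=y_i^l-x_i'\theta$ if $s_i=0$.
Let $C$ be the polyhedron defined by the inequalities (\ref{eq:compat}) with $i\notin I$.
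We claim that
\begin{equation}\label{eq:new}
P(s)\setminus K_{k-1}=N:=\{\theta\in C:\ \ell_i(\theta)>0\text{ for all }i\in I\}.
\end{equation}
The condition $\ell_i(\theta)\ge0$ implies the $i$-th inequality in (\ref{eq:compat}), so $N\subset P(s)$.
Now let $\theta\in P(s)$.
Since $D(\theta)$ is a face, $\theta\notin K_{k-1}$ if and only if $s$ minimizes $\tilde s'y$ over $\tilde s\in D(\theta)$.

Suppose that $\ell_i(\theta)>0$ for all $i\in I$.
Then every $\tilde s\in D(\theta)$ agrees with $s$ on $I$.
The remaining terms of (\ref{eq:reduced}) are nonnegative, so $s$ is the minimizer.

Suppose instead that $\ell_i(\theta)\le0$ for some $i\in I$.
Then $y_j^l\le x_j'\theta\le y_j^u$ for all $j\in H\cup\{i\}$.
Move $s_i$ slightly into $(0,1)$, and adjust the coordinates in $H$ so as to stay in $D$.
The new point lies in $D(\theta)$ and has a lower value by (\ref{eq:reduced}).
This proves (\ref{eq:new}).

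Finally, the signs of the $r_i$ and the inequalities $y_i^l<y_i<y_i^u$ give
\begin{equation}\label{eq:eye}
o\text{ satisfies each inequality of }C\text{ strictly},\qquad \ell_i(o)<0\ \text{ for } i\in I .
\end{equation}
For example, let $s_i=1$.
If $i\notin I$, then $x_i'o>y_i>y_i^l$.
If $i\in I$, then $x_i'o<y_i<y_i^u$.
The case $s_i=0$ is symmetric, and $x_i'o=y_i$ for $i\in H$.

\emph{Step 4: gluing.}
For $k=1$ the set $I$ is empty, since otherwise the move in Step 3 would lower $s'y$ within $D$.
So $K_1=C$.
It is bounded as a subset of $\Theta^*$, and it has the interior point $o$.
Hence $K_1$ is a PL $p$-ball.

Let $k>1$, and suppose that $K_{k-1}$ is a PL $p$-ball.
Here $I\neq\emptyset$, since otherwise $s$ would minimize $\tilde s'y$ over $D$ by (\ref{eq:reduced}).
If $N$ is empty, then $K_k=K_{k-1}$.
Otherwise all the $\ell_i$ are finite, and the closure of $N$ is
\[
Q=\{\theta\in C:\ \ell_i(\theta)\ge0\text{ for all }i\in I\}\subset P(s).
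\]
This polytope has dimension $p$, because $N$ is relatively open in the $p$-dimensional set $C$.
By (\ref{eq:new}), $K_k=K_{k-1}\cup Q$ and $K_{k-1}\cap Q=F$, where $F=Q\setminus N$.

By (\ref{eq:eye}), $o\notin Q$, and $o$ lies on no facet hyperplane of $Q$.
A point of $F$ leaves $Q$ at once when it moves toward $o$, while a point of $N$ does not.
So $F$ is the union of the facets of $Q$ that are visible from $o$.
Project from $o$ to a hyperplane that separates $o$ from $Q$.
This maps these facets, with their faces, isomorphically onto a subdivision of a convex $(p-1)$-polytope.
Hence $F$ is a PL $(p-1)$-ball in the boundary of $Q$.
It also lies in the boundary of $K_{k-1}$, because each of its points is a limit of points of $N$.
Therefore $K_k$ is a PL $p$-ball, and the theorem follows by induction.
\end{proof}

Positive length cannot be dropped, since exactly observed data may give a single point.
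Appendix~\ref{sec:compute} uses the theorem to compute the sample set.

\section{Attainable Shapes}\label{sec:shapes}

We now construct distributions with a prescribed identified set.

\subsection{The Full Coefficient Vector}

The next theorem needs only missing outcomes and Gaussian complete cases.

\begin{theorem}[Star Bodies]\label{thm:star}
Let $p\ge2$, and let $\varrho$ be a positive, even, infinitely differentiable function on the unit sphere of $\R^p$.
Some distribution satisfying Assumptions~\ref{a:data} and~\ref{a:reg} has
\[
\Theta^*=K:=\{ru:\ \|u\|=1,\ 0\le r\le\varrho(u)\}.
\]
\end{theorem}

\begin{proof}
For $\sigma>0$, consider the injective map $G_\sigma(\theta)=\theta/\sqrt{\sigma^2+\|\theta\|^2}$.
The set $G_\sigma(K)$ has radial function $\varrho/\sqrt{\sigma^2+\varrho^2}$, which tends to one in $C^\infty$ as $\sigma\to0$.
So for small $\sigma$ it is convex with positive curvature, and its support function $h_\sigma$ tends to one in $C^\infty$ on the sphere.

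Every even $C^\infty$ function on the sphere equals $d\mapsto\int|u'd|f(u)\,du$ for a unique even continuous $f$ (Schneider, 2014, Section 3.5).
The map from the function to $f$ is continuous by the closed graph theorem, and it sends positive constants to positive constants.
Let $\phi$ be the standard normal density on $\R^p$.
Using polar coordinates, we obtain for small $\sigma$ a positive, even, continuous $f$ such that
\begin{equation}\label{eq:cosine}
\frac12\int|\xi'd|\,f(\xi/\|\xi\|)\,\phi(\xi)\,d\xi=\frac{h_\sigma(d)}{\sqrt{2\pi}}\qquad\text{for all }d .
\end{equation}

Let the law of the data be proportional to the sum of two measures.
Under the first, $x$ has density $\phi$ and $Y=\{y\}$, where $y\sim N(0,\sigma^2)$ is independent of $x$.
Under the second, $x$ has density $f(\xi/\|\xi\|)\phi(\xi)$ and $Y=[-M\|x\|,M\|x\|]$, where $M>\max\varrho$.
The integral of $x$ is zero under both.

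Consider (\ref{eq:member}) for $\|\theta\|<M$.
By Stein's identity, the first measure contributes $G_\sigma(\theta)/\sqrt{2\pi}$ to the moment.
Under the second, $s$ is free in $[0,1]$.
Its possible contributions form a compact convex set by Lemma~\ref{lem:mean}, with support function (\ref{eq:cosine}).
This set is $G_\sigma(K)/\sqrt{2\pi}$, which is symmetric about the origin.
So (\ref{eq:member}) holds exactly when $\theta\in K$.
Since $\Theta^*$ is connected, it has no points with $\|\theta\|\ge M$, and $\Theta^*=K$.

There are no ties on $K$, and $w_\theta=f/(1+f)>0$.
The Gaussian component makes every risk strictly convex.
Hence Assumption~\ref{a:reg} holds.
\end{proof}

\subsection{Slope Coefficients}

Applied work usually reports slopes and omits the intercept.
Let $x=(1,\tilde x')'$ with $\tilde x\in\R^k$, and write $\theta=(t,\beta')'$.
The \emph{slope set} is $\{\beta:(t,\beta')'\in\Theta^*\text{ for some }t\}$.
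We use the Hahn--Mazurkiewicz theorem (Willard, 1970, Section 31).
It states that a nonempty subset of a Euclidean space is a continuous image of $[0,1]$ if and only if it is compact, connected and locally connected.

\begin{theorem}[Characterization of Slope Sets]\label{thm:slopes}
For $A\subset\R^k$, the following are equivalent.
\begin{enumerate}
\item[(i)] $A$ is the slope set of a distribution that satisfies Assumption~\ref{a:data} with $\Pi$ single-valued.
\item[(ii)] $A$ is nonempty, compact, connected and locally connected.
\end{enumerate}
Under (ii), the distribution can be chosen with three further properties.
It is discrete and bounded.
Every selection has a unique minimizer.
Some selection $y$ and some $\theta$ satisfy $\Prob(y\le x'\theta\mid x)=\tau$ a.s.
\end{theorem}

\begin{proof}
Assume (i).
By Theorem~\ref{thm:clip}, $\Theta^*$ is a continuous image of $[0,1]$.
So is its projection, which gives (ii).

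Assume (ii).
We make $\Theta^*$ the graph of a curve that fills $A$.

\emph{Step 1: the curve.}
Compose the Cantor function with a continuous map of $[0,1]$ onto $A$, and extend it by constants.
This gives a uniformly continuous $\gamma:\R\to A$ with $\gamma([0,1])=A$.
It is constant on each interval that avoids the middle-thirds Cantor set $\mathcal C$.
Let $\mathcal Q$ be the set of rationals in $(-1,1)\setminus\mathcal C$.
For $q\in\mathcal Q$, put
\[
L(q)=1+\sup_{t\ne q}\frac{\|\gamma(t)-\gamma(q)\|}{|t-q|}<\infty .
\]
We claim that each $t\in[-1,1]$ is the limit of points $q_m\in\mathcal Q$ with
\begin{equation}\label{eq:wedge}
L(q_m)\,|t-q_m|\to0 .
\end{equation}
Choose $q_m\to t$ with $q_m\neq t$ whose distance to $\mathcal C$ is at least $\delta_m=|t-q_m|/3$.
If $t\notin\mathcal C$, any sequence converging to $t$ eventually has this property.
If $t\in\mathcal C$, take the midpoint of the stage-$m$ interval of $\mathcal C$ that contains $t$.
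It is within $3^{-m}/2$ of $t$ and at distance $3^{-m}/6$ from $\mathcal C$.

Let $\omega$ be the modulus of continuity of $\gamma$.
The curve is constant within $\delta_m$ of $q_m$.
Over a distance $r>\delta_m$ it moves by at most $2r\,\omega(\delta_m)/\delta_m$.
Hence $L(q_m)|t-q_m|\le3\delta_m+6\,\omega(\delta_m)$, which proves (\ref{eq:wedge}).

\emph{Step 2: exactly observed outcomes.}
Define a law $\mu_1$ as follows.
Draw $q\in\mathcal Q$ with positive probabilities $\nu_q$.
Independently draw a uniform index $j\le k$ and a fair sign $\pm$.
Set
\[
x=\bigl(1,\ \pm e_j'/L(q)\bigr)',\qquad a=q\pm\gamma_j(q)/L(q),\qquad M=2+\sup\|\gamma\| .
\]
Let $Y=\{a\}$ with probability $1-\tau$, and $Y=\{-M\}$ with probability $\tau$.
Since $a>-M$, we have, up to a term free of $r$,
\[
(1-\tau)\rho_\tau(a-r)+\tau\rho_\tau(-M-r)=(1-\tau)(r-a)^++\tau(-M-r)^+ .
\]
We also have the identity $(u+v)^++(u-v)^+=2u^++(|v|-|u|)^+$.
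Up to a constant, the risk under $\mu_1$ is therefore $R_1(t,\beta)=\Psi(t)+\Delta(t,\beta)$, where
\begin{align*}
\Psi(t)&=(1-\tau)\sum_q\nu_q\,(t-q)^+,\\
\Delta(t,\beta)&=\frac{1-\tau}{2k}\sum_{q,j}\nu_q\left(\frac{|\beta_j-\gamma_j(q)|}{L(q)}-|t-q|\right)^{+}+\tau\,E_{\mu_1}(-M-x'\theta)^+ .
\end{align*}
The function $\Psi$ is strictly convex on $[-1,1]$, because $\mathcal Q$ is dense there.
Let $t\in[-1,1]$.
The definitions of $L$ and $M$ give $\Delta(t,\gamma(t))=0$.
If $\beta_j\neq\gamma_j(t)$, then the term with indices $(q_m,j)$ is positive for large $m$ by (\ref{eq:wedge}).
Hence
\begin{equation}\label{eq:valley}
\arg\min_\beta R_1(t,\beta)=\{\gamma(t)\}\qquad\text{for }t\in[-1,1].
\end{equation}

\emph{Step 3: one interval.}
Let $\mu_0$ be the point mass at $x=(1,0')'$ and $Y=[-1,1]$.
Let $\mu=\pi\mu_0+(1-\pi)\mu_1$, where $\pi<1$ and $\pi\underline\tau>1-\pi$.
This law is discrete and bounded, and it satisfies Assumption~\ref{a:data}.
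Up to a constant, each selection has risk $\pi R_0(t)+(1-\pi)R_1(t,\beta)$.
Here $R_0$ is convex, with slope $-\tau$ below $-1$ and slope $1-\tau$ above $1$.

The function $R_1$ is Lipschitz in $t$ with constant one.
By the choice of $\pi$, every minimizer therefore has $t\in[-1,1]$.
By (\ref{eq:valley}) it has $\beta=\gamma(t)$.
Its first coordinate minimizes the strictly convex function $\pi R_0+(1-\pi)\Psi$ on $[-1,1]$, so it is unique.
If the selection equals a constant $t_0\in[-1,1]$ under $\mu_0$, the same comparison of slopes gives $t=t_0$.
Thus
\[
\Theta^*=\{(t,\gamma(t)')':\ -1\le t\le1\},
\]
and the slope set is $A$.

It remains to check the last property.
Take $\theta=(-1,\gamma(-1)')'$.
The definitions of $L$ and $M$ give $-M<x'\theta<a$ under $\mu_1$.
Under $\mu_0$, select $-1$ with probability $\tau$ and $1$ otherwise.
Then $\Prob(y\le x'\theta\mid x)=\tau$ a.s.
\end{proof}

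The construction also shows that uniqueness is needed in Theorem~\ref{thm:clip}(iii).
Take $k=1$ and $\gamma(t)=\sin(1/(1+t))$ on $(-1,1]$, and restrict the supremum in $L$ to this interval.
Then $L$ is locally bounded on $(-1,1]$, so (\ref{eq:wedge}) and (\ref{eq:valley}) hold for $t>-1$.
The set $\Theta^*$ is compact, and it consists of the graph of $\gamma$ together with points of the line $t=-1$.
It is connected but not path-connected.

The distribution in Theorem~\ref{thm:slopes} mixes exact outcomes with an interval.
Equal-width brackets do not remove the phenomenon.

\begin{corollary}[Rounded Outcomes]\label{cor:round}
Let $A\subset\R^k$ be nonempty, compact and connected, and let $\epsilon>0$.
There is a finitely supported distribution, with an intercept and $k+1$ other regressors, that has the following properties.
Every $Y$ has the form $[m,m+1]$ with $m$ an integer.
The set $\Theta^*$ is a $(k+2)$-ball.
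Its projection on the last $k$ coordinates is within Hausdorff distance $\epsilon$ of $A$.
\end{corollary}

\begin{proof}
A compact connected set is a Hausdorff limit of polygonal curves.
We may thus assume that $A$ is such a curve, and take $\mu_1$ from the last proof.
Write $\theta=(\alpha,t,\beta')'$, and choose $\pi<1/2$ with $\pi\underline\tau>1-2\pi$.
Give probability $\pi$ to each of $x=(1,0,0')'$ and $x=(1,1,0')'$, both with $Y=[0,1]$.
With the remaining probability, draw from $\mu_1$ and prefix a zero to $x$.

The function $R_1$ is Lipschitz with constant one in each of the coordinates $\alpha$ and $\alpha+t$.
For the selection $y_z$, a minimizer therefore sets $\alpha$ and $\alpha+t$ equal to the two clipped outcomes.
As $z$ varies, these range over $[0,1]^2$.
So $t$ ranges over $[-1,1]$, and $\beta=\gamma(t)$ by (\ref{eq:valley}).
Hence $\Pi$ is single-valued, and the projection of $\Theta^*$ is $A$.

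Now modify the part drawn from $\mu_1$.
Condition it on its first $N$ atoms, replace the prefixed zero by $1/N$, and replace each outcome by an interval $[m/N,(m+1)/N]$ that contains it.
By Theorem~\ref{thm:stable}, the projection converges to $A$ as $N\to\infty$.
Finally, multiply these support points by $N$, divide their probabilities by $N$, and renormalize.
This only rescales the risks, so $\Theta^*$ is unchanged.
The first regressor is now equal to one, and all brackets have the required form.
Theorem~\ref{thm:finite} applies for large $N$.
\end{proof}

A projection of a star-shaped set is star-shaped, and a set close to a circle is not.
So the ball in Theorem~\ref{thm:finite} need not be star-shaped about any point.

\section{Summary}

The set of best linear quantile predictors loses the convexity of its least squares counterpart, but in two broad settings it keeps the same topology.
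It is a closed ball for finitely supported data with intervals of positive length, and for populations that satisfy Assumption~\ref{a:reg}.
In the latter case, logit selection rules and their limits give global coordinates.
Subvectors behave differently.
With unique minimizers, the slope sets are exactly the nonempty, compact, connected and locally connected sets.

For the full vector we do not have an exact description of the attainable shapes.
Theorem~\ref{thm:clip}(iii) gives a necessary condition under uniqueness, Theorem~\ref{thm:star} gives a sufficient one, and a gap remains between them.

\section*{Appendix}
\appendix

\section{Other Loss Functions}\label{sec:losses}

The proof of Theorem~\ref{thm:pop} uses little about the check function.
Let $G_0(x,\theta)$ and $G_1(x,\theta)$ be real functions, measurable in $x$ and continuous in $\theta$.
Assume that $E[(1+\|x\|)\sup_{\theta\in B}|G_j(x,\theta)|]<\infty$ for $j=0,1$ and every compact $B$.
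Let $S$ be the set of $\theta$ that solve
\begin{equation}\label{eq:general}
E\bigl[x\{\lambda(x)G_1(x,\theta)+(1-\lambda(x))G_0(x,\theta)\}\bigr]=0
\end{equation}
for some rule $\lambda$.

\begin{theorem}
Let Assumption~\ref{a:data} hold.
Suppose that $S$ is bounded, that $G_1>G_0$ a.s.\ at each $\theta\in S$, and that (\ref{eq:general}) has exactly one solution for each $\lambda\in\mathcal L$.
Then the solution map is a homeomorphism from $\mathcal L$ onto $S$, and $S$ is a $p$-ball.
\end{theorem}

\begin{proof}
The solution map is bounded and has a closed graph, so it is continuous.
Fix $\theta\in S$ and let $w=G_1-G_0$.
Equation (\ref{eq:general}) reads $g_w(\lambda)=-E[xG_0]$.
The right side lies in $Z_w$ by the definition of $S$.
By Lemma~\ref{lem:mean}, exactly one $\lambda\in\mathcal L$ solves the equation.
So the map is a continuous bijection from the $p$-ball $\mathcal L$ onto $S$.
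\end{proof}

For example, let $\rho$ be a differentiable, strictly convex loss minimized at zero.
Suppose that the data are bounded and that $\Prob(y^l<y^u\mid x)>0$ a.s.
Take $G_0=E[\rho'(y^l-x'\theta)\mid x]$ and $G_1=E[\rho'(y^u-x'\theta)\mid x]$.
The conditional score of any selection lies between the two, so $S$ is the set of best linear predictors under $\rho$.
The conditions of the theorem follow from strict convexity and coercivity.
This covers least squares and expectile regression.
When Theorem~\ref{thm:pop} also applies, matching coefficients that share a rule in $\mathcal L$ gives a homeomorphism between $\Theta^*$ and the convex set of Beresteanu and Molinari (2008).

\section{Computing the Sample Set}\label{sec:compute}

The set linear programming method of Beresteanu and Sasaki (2021) covers the box of feasible outcome vectors by regions with a fixed optimal basis.
The number of regions can be exponential in $n$ even for $p=1$.
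With $x_i=1$, $Y_i=[0,1]$, $\tau=1/2$ and $n$ odd, there are $n\binom{n-1}{(n-1)/2}$ of them.

Theorem~\ref{thm:finite} justifies a local search in the coefficient space instead, in the manner of the cell enumeration of Avis and Fukuda (1996).
The hyperplanes $x_i'\theta=y_i^l$ and $x_i'\theta=y_i^u$, for $x_i\neq0$, divide $\R^p$ into open \emph{cells}.
For fixed $p$ there are $O(n^p)$ cells.
Two cells are \emph{neighbors} if they share a facet.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:finite}, $\Theta^*$ is the union of the closures of the cells that it contains.
Any two of these cells are joined by a chain of neighbors contained in $\Theta^*$.
\end{corollary}

\begin{proof}
By (\ref{eq:compat}), membership in $\Theta^*$ is constant on each cell.
A $p$-ball in $\R^p$ is the closure of its interior, which gives the first claim.
The interior is connected, and it stays connected when finitely many affine subspaces of codimension at least two are removed.
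A path in the remaining set changes cells only across facets.
\end{proof}

The midpoint regression is an interior point of $\Theta^*$, because adding $x_i'd$ to the midpoints gives a selection for all small $d$.
Start at a cell whose closure contains this point, and visit neighbors.
For each of the at most $2n$ hyperplanes, one linear program decides whether it supports a facet of the current cell.
A second decides whether the neighbor satisfies (\ref{eq:member}).
After initialization, the search recovers the exact set with at most $4n$ linear programs per cell of $\Theta^*$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Avis, D., and K. Fukuda (1996): ``Reverse Search for Enumeration,'' \emph{Discrete Applied Mathematics}, 65, 21--46.
\item Barndorff-Nielsen, O. (1978): \emph{Information and Exponential Families in Statistical Theory}. Wiley.
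\item Beresteanu, A., I. Molchanov, and F. Molinari (2011): ``Sharp Identification Regions in Models with Convex Moment Predictions,'' \emph{Econometrica}, 79, 1785--1821.
\item Beresteanu, A., and F. Molinari (2008): ``Asymptotic Properties for a Class of Partially Identified Models,'' \emph{Econometrica}, 76, 763--814.
\item Beresteanu, A., and Y. Sasaki (2021): ``Quantile Regression with Interval Data,'' \emph{Econometric Reviews}, 40, 562--583. arXiv:1710.07575.
\item Bruggesser, H., and P. Mani (1971): ``Shellable Decompositions of Cells and Spheres,'' \emph{Mathematica Scandinavica}, 29, 197--205.
\item Csisz\'ar, I., and F. Mat\'u\v{s} (2005): ``Closures of Exponential Families,'' \emph{Annals of Probability}, 33, 582--600.
\item Fankhauser, M., and G. Peled (2026): ``Sharp Identification for Regressions with Interval-Observed and Missing Covariates,'' arXiv:2611.03345.
\item Garajov\'a, E., and M. Hlad\'{\i}k (2019): ``On the Optimal Solution Set in Interval Linear Programming,'' \emph{Computational Optimization and Applications}, 72, 269--292.
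\item Kline, P., and A. Santos (2013): ``Sensitivity to Missing Data Assumptions: Theory and an Evaluation of the U.S. Wage Structure,'' \emph{Quantitative Economics}, 4, 231--267.
\item Koenker, R., and G. Bassett (1978): ``Regression Quantiles,'' \emph{Econometrica}, 46, 33--50.
\item Peleg, B. (1972): ``Topological Properties of the Efficient Point Set,'' \emph{Proceedings of the American Mathematical Society}, 35, 531--536.
\item Rockafellar, R. T., and R. J.-B. Wets (1982): ``On the Interchange of Subdifferentiation and Conditional Expectation for Convex Functionals,'' \emph{Stochastics}, 7, 173--182.
\item Rourke, C. P., and B. J. Sanderson (1972): \emph{Introduction to Piecewise-Linear Topology}. Springer.
\item Schennach, S. M. (2014): ``Entropic Latent Variable Integration via Simulation,'' \emph{Econometrica}, 82, 345--385.
\item Schneider, R. (2014): \emph{Convex Bodies: The Brunn--Minkowski Theory}, second edition. Cambridge University Press.
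\item Schollmeyer, G., and T. Augustin (2013): ``On Sharp Identification Regions for Regression Under Interval Data,'' Technical Report 143, Department of Statistics, University of Munich.
\item Stoye, J. (2007): ``Bounds on Generalized Linear Predictors with Incomplete Outcome Data,'' \emph{Reliable Computing}, 13, 293--302.
\item Willard, S. (1970): \emph{General Topology}. Addison-Wesley.
\end{list}

\end{document}
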